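# The minimax regret of scheduling jobs with stochastic holding costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single server must complete $N$ jobs, each needing $S$ slots of service. In every slot, each unfinished job incurs an observed random cost, whose unknown mean depends on the class of the job. Lee and Vojnovic bounded the regret against the $c\mu$ rule from above and below, leaving a gap that is polynomial in $N$. We determine the minimax regret up to a universal constant, for every $S$ and every vector of class sizes. When all jobs are of distinct classes, it is
$$\Theta\left(\frac{NS^{2/3}}{(\log N)^{1/3}}+N^{3/2}S^{1/2}\right),$$
so neither earlier bound is tight. The algorithm attaining the optimal rate preempts at most $\log_2 S$ times. We also determine the minimax regret for geometric service times with a common mean, where the $S^{2/3}$ term disappears.

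## 1 Introduction

We study how to order a batch of jobs on one server when their holding costs must be learned while they wait. The scheduler sees a noisy cost for every unfinished job in every slot. Its regret is the amount by which its expected total cost exceeds that of a scheduler who knows the means.

Lee and Vojnovic [9] introduced this model, with applications such as content moderation, where the cost of leaving an item unreviewed is revealed by the views it attracts. The difficulty is that service starts before the estimates are reliable. Abandoning a job makes the others wait for work that completed nothing, while finishing it may put it ahead of more costly jobs.

Suppose that all $N$ jobs have service time $S$ and that $\bar N$ of them lie outside the largest class. Theorems 3.3 and 3.6 of [9] place the minimax regret between
$$\Omega\left((\bar NS)^{2/3}+\sqrt{N\bar NS}\right)\quad\text{and}\quad O\left(\bar NS^{2/3}(\log NS)^{1/3}+\bar N\sqrt{NS\log NS}\right).$$
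Their Lemma 3.7 refines the upper bound using the number of classes and the smallest class size. To our knowledge, these bounds have not been improved. We close the gap between them, including its logarithmic part.

### Related work

With known parameters, the optimal order is given by Smith's rule [13], called the $c\mu$ rule in queueing theory [3]. Most work on learning this order concerns service times. Krishnasamy et al. [7] and Choi et al. [4] treat queues with unknown service rates, and Merlis et al. [11] treat a batch of jobs with unknown mean sizes. In Levi et al. [10], the server spends time testing a job to reveal its attributes. Gocmen et al. [6] study queues in which holding costs evolve randomly. These results do not cover the model of [9].

We borrow several ideas. The division into a preemptive and a nonpreemptive phase, and the preference for the largest class, come from [9]. Our first index combines a truncated form of the capital process of Waudby-Smith and Ramdas [15] with the randomized Markov inequality of Ramdas and Manole [12]. Its tuning is suggested by the high-temperature regime of the random energy model [5] and resembles multi-scale exponential weights [2]. Our second index uses the MOSS confidence radius of Audibert and Bubeck [1] as a penalty. Our lower bounds use product priors, as in Assouad's method [14].

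### Summary of contributions

Let the class sizes be $N_1\ge\dots\ge N_I$, and put $M_i=N_i+\dots+N_I$ for $i\ge 2$. In Section 3 we prove that the minimax regret is, up to a universal constant,
$$S^{2/3}\sum_{i=2}^I N_i^{2/3}\,\frac{\log^{2/3}(eN/M_i)}{\log^{1/3}(eN/N_i)}\;+\;\sqrt{NS}\sum_{i=2}^I\sqrt{N_i}.$$
No relation between $S$, $I$ and the class sizes is assumed. The table gives three cases, with $h=\log NS$.

| Class sizes | Lower bound in [9] | Upper bound in [9] | Minimax regret |
|---|---|---|---|
| $(1,\dots,1)$ | $(NS)^{2/3}+N\sqrt S$ | $NS^{2/3}h^{1/3}+N^{3/2}\sqrt{Sh}$ | $NS^{2/3}(\log N)^{-1/3}+N^{3/2}\sqrt S$ |
| $(n,n,1)$ | $(NS)^{2/3}+N\sqrt S$ | $NS^{2/3}h^{1/3}+N\sqrt{Sh}$ | $(NS)^{2/3}+N\sqrt S$ |
| $(N_1,N_2)$ | $(N_2S)^{2/3}+\sqrt{NN_2S}$ | $(N_2S)^{2/3}h^{1/3}+\sqrt{NN_2Sh}$ | $(N_2S)^{2/3}\log^{1/3}\frac{eN}{N_2}+\sqrt{NN_2S}$ |

The lower bound improves by a polynomial factor in the first row, and the upper bound does so in the second.

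In Section 4 we treat geometric service times with mean $S$. Here [9, Theorem 4.4] gives $O(N^{2/3}\bar NS^{2/3}h^{1/3})$, and a sharper analysis is posed there as an open question. We show that the minimax regret is $\Theta(\sqrt{NS}\sum_{i\ge2}\sqrt{N_i})$.

## 2 Problem formulation

There are $I\ge2$ classes, of sizes $N_1\ge\dots\ge N_I\ge1$. Put $N=\sum_iN_i$ and $\bar N=N-N_1$. All jobs are present in slot 1, and each needs $S\ge1$ slots of service.

At the start of a slot, every unfinished job incurs a cost, which the scheduler observes. The scheduler then serves one unfinished job for that slot. Preemption is allowed and loses no work. A policy may randomize, and it knows $S$ and the class of every job.

Costs are independent across jobs and slots. Those of class $i$ have a common unknown distribution, with mean $c_i\in[0,1]$ and $\mathbb E e^{\theta(X-c_i)}\le e^{\theta^2/2}$ for all real $\theta$. Write $d_n=c_i$ if job $n$ is in class $i$. The $c\mu$ rule serves jobs in decreasing order of $d_n$, at expected cost
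$$C^*(c)=S\sum_nd_n+S\sum_{n<n'}\min\{d_n,d_{n'}\}.\tag{1}$$
If policy $\pi$ completes job $n$ in slot $T_n$, let $R^\pi=\sum_nd_nT_n-C^*(c)$. The expected regret is $\mathbb E R^\pi$. The *minimax regret* is $\inf_\pi\sup\mathbb ER^\pi$, where the supremum is over the cost distributions.

Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. The symbols $O,\Omega,\Theta,\lesssim$ hide universal constants only. Put $M_i=N_i+\dots+N_I$ for $i\ge2$, with the convention $M_1=M_2=\bar N$. Define
$$\ell_i=\log\frac{eN}{N_i},\qquad L_i=\log\frac{eN}{M_i},\qquad a_i=N_i\ell_i,\qquad \tau_i=\left(\frac{S^2L_i^2}{a_i}\right)^{1/3}.$$
The two terms of our rate are
$$A=\sum_{i\ge2}N_i\tau_i,\qquad B=\sqrt{NS}\sum_{i\ge2}\sqrt{N_i}.$$

Since $x\log(eN/x)$ increases on $(0,N]$, the sequence $a_i$ is nonincreasing. The sequences $\ell_i,L_i,\tau_i$ are nondecreasing, and $1\le L_i\le\ell_i$ for $i\ge2$. From $\sum_{i\ge2}\sqrt{N_i}\ge\max\{\sqrt{\bar N},I/2\}$ and $\log^2(eN)\lesssim\sqrt N$ we also get
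$$\bar N\le B,\qquad \sum_{i\ge1}\ell_i^2\lesssim B,\qquad \sum_{i\ge1}\sqrt{N_i(N-N_i)S}\le2B.\tag{2}$$

## 3 Algorithms and regret bounds

Section 3.1 gives the algorithm and its upper bound, Section 3.2 the matching lower bound, and Section 3.3 some special cases. We first explain informally where $A$ and $B$ come from.

**Choosing the first job.** Suppose that $K$ classes of size $n$ have means $1/2\pm\epsilon$ and all others have mean $1/2$. Put $M=Kn$. Serving a job of mean $1/2$ delays about $M/2$ more costly jobs, whereas serving one of mean $1/2-\epsilon$ delays about $N$. A switch therefore pays once the odds in favor of some class reach about $N/M$.

At time $t$, the largest of the $K$ log-likelihood ratios has order $\epsilon\sqrt{nt\log K}+\epsilon^2nt$. It reaches the required level when
$$\epsilon\approx\frac{\log(eN/M)}{\sqrt{nt\log(eN/n)}}.$$
Balancing the delay $t$ against the ordering loss $\epsilon S$ gives the time scale $\tau_i$. The logarithm in the denominator appears because we need only one good class and have many candidates.

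**Choosing the other jobs.** Overestimating class $i$ harms $N-N_i$ jobs each time that class is selected, but it is selected only $N_i$ times. We use a pessimistic estimate whose penalty vanishes after $N_i(N-N_i)S$ samples. This yields $B$ with no logarithmic factor.

### 3.1 A two-phase pessimistic $c\mu$ rule

Let $X_{i,1},X_{i,2},\dots$ be the costs of class $i$ in order of observation.

**The first index.** In slot $t\le S$, class $i$ has produced $m=N_it$ samples. Put $\sigma_{i,t}=(a_it)^{-1/2}$, and call the class *ready* if $m\ge\ell_i^2$. If it is not ready, set $y_{i,t}=0$. Otherwise draw a fresh uniform variable $U\in(0,1)$ and set
$$\lambda=\frac12\sqrt{\frac{\ell_i}{m}},\qquad W=\prod_{s=1}^m\max\left\{1+\lambda X_{i,s},\tfrac12\right\},\qquad y_{i,t}=\operatorname{proj}_{[0,1]}\frac{(e^{-\ell_i}W/U)^{1/m}-1}{\lambda}.$$
The index is $Y_{i,t}=y_{i,t}$ for $i\ge2$, and $Y_{1,t}=y_{1,t}+9L_1\sigma_{1,t}$. Let $J_t$ be a class maximizing $Y_{i,t}$.

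**The second index.** Let $\hat c_i(m)$ be the mean of the first $m$ samples of class $i$. With $H_i=N_i(N-N_i)S$, define
$$Z_i(m)=\left(\hat c_i(m)-\sqrt{\frac{8\log_+(H_i/m)}{m}}\right)_+.\tag{3}$$
We write $Z_i$ for its value at the current number of samples.

> **Algorithm 1.** Let $t^*$ be the largest element of $\{1,2,4,\dots\}$ not exceeding $\min\{S,\,2\max\{\tau_I,\ell_I^2\}\}$.
>
> 1. For each $t\in\{1,2,4,\dots\}$ with $t<t^*$, serve the first job of class $J_t$ in slots $t,\dots,2t-1$.
> 2. From slot $t^*$, serve the first job of class $J_{t^*}$ to completion.
> 3. While jobs remain, select an unfinished job $n$ maximizing $Z_i/r_n$, where $i$ is its class and $r_n$ its remaining service time. Break ties in favor of smaller $r_n$, and serve the job to completion.

**Theorem 3.1.** *Algorithm 1 has expected regret $O(A+B)$ and preempts at most $\log_2S$ times.*

The proof is in Appendix C. It rests on an identity (Lemma B.1) that writes the regret as a sum of nonnegative *charges*, one for each run of service on a single job. The charges in steps 1 and 2 are controlled by the following lemma.

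**Lemma 3.2.** *For every $t\le S$ and $w>0$,*
$$\mathbb E\sum_kN_k\min\{w,S(c_k-c_{J_t})_+\}\lesssim\sum_{k\ge2}N_k\min\left\{w,\frac{\tau_k^{3/2}}{\sqrt t}\right\}+w\sum_{k:\,N_kt<\ell_k^2}N_k.$$

The key point is that $y_{i,t}$ is a lower confidence bound whose error probability has order $N_i/N$ from both sides, whatever the cost distribution. It exceeds $c_i$ with probability at most $N_i/N$, and it reaches $c_i$ with probability $\Omega(N_i/N)$ if the class is ready. Thus the index of each small class is usually too low, but among many such classes some index is nearly right.

**Lemma 3.3.** *The runs in step 3 have expected total charge $O(B)$.*

### 3.2 Regret lower bound

**Theorem 3.4.** *For all class sizes, every $S$ and every policy, there are Bernoulli cost distributions under which the expected regret is $\Omega(A+B)$.*

The proof, in Appendix D, perturbs the class means by independent random signs. For $B$, the perturbations are too small to be detected during the whole schedule. For $A$, the perturbation of class $i$ is roughly $\tau_i/S$. The values $\tau_i$ must first be regularized, since otherwise a few small classes would reveal their signs early and provide a safe job to serve.

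### 3.3 Special cases

**Corollary 3.5.** *The minimax regret is $\Theta(A+B)$. In particular:*

*(a) For $I$ classes of equal size, it is $\Theta\big((I/\log I)^{1/3}(NS)^{2/3}+N\sqrt{IS}\big)$.*

*(b) For two classes, it is $\Theta\big((N_2S)^{2/3}\log^{1/3}(eN/N_2)+\sqrt{NN_2S}\big)$.*

*(c) Its maximum over all class sizes with given $N$ and $\bar N$ is*
$$\Theta\left(\bar NS^{2/3}\,\frac{\log^{2/3}(eN/\bar N)}{\log^{1/3}(eN)}+\bar N\sqrt{NS}\right).$$

## 4 Extension to stochastic service times

Suppose now that each slot of service completes a class $i$ job with probability $1/S_i$, independently of everything else. The means $S_i$ are known positive integers. The benchmark is the expected cost of the $c\mu$ rule, which serves classes in decreasing order of $c_i/S_i$.

Define $Z_i$ by (3) with $H_i=N_i\sum_{j\ne i}N_jS_j$.

> **Algorithm 2.** In every slot, serve a job from an unfinished class maximizing $Z_i/S_i$.

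**Theorem 4.1.** *Algorithm 2 has expected regret $O(\sum_i\sqrt{H_i})$. If $S_i=S$ for all $i$, the minimax regret is $\Theta(B)$.*

Memoryless service leaves no partial work to abandon, which explains the absence of $A$. The proof is in Appendix E.

## 5 Conclusion and future work

We have determined the minimax regret up to a universal constant for arbitrary class sizes, when service times are deterministic or geometric with a common mean. The results are theoretical, and we have not optimized the constants.

Unequal service times remain open. In the deterministic case the length of a job should affect whether it is served first, and our analysis does not address this. In the geometric case, Theorem 4.1 gives only an upper bound for unequal means.

## Appendix A. Tail bounds for the indices

For the upper bounds, we draw an infinite i.i.d. sequence $X_{i,1},X_{i,2},\dots$ for each class in advance and read costs from it as they are incurred. This standard device, also used in [9], does not change the law of the process. In this appendix we fix a class $i$ and drop most subscripts.

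**Lemma A.1.** *For every $z\ge0$, the variable $y=y_{i,t}$ satisfies:*

*(a) $\mathbb P(y>c+3\sigma z)\le(N_i/N)e^{-z}$;*

*(b) if the class is ready, $\mathbb P(y\ge c-9\sigma z)\ge\frac12e^{z-\ell}\,\mathbb P(y<c-9\sigma z)$.*

*Proof.* Part (a) is trivial for a class that is not ready, so assume $m\ge\ell^2$. Then $\lambda\le1/2$. Put $p=e^{-\ell}$ and $g(x)=m\log(1+\lambda x)$. On $[0,1]$ we have $g'\ge2m\lambda/3=1/(3\sigma)$. For $x\in(0,1]$, the event $\{y\ge x\}$ equals $\{U\le pWe^{-g(x)}\}$. The same holds with both inequalities strict for $x\in[0,1)$.

We first bound the moments of $W$. Let $F=\max\{1+\lambda X,1/2\}$, and write $\nu=\mathbb EF=1+\lambda c+\beta$. The sub-Gaussian tail bound gives $\mathbb E(X-c)^4\le16$. Since $c\ge0$ and $(x-1/2)_+\le x^4$,
$$0\le\beta\le\mathbb E\left(\lambda|X-c|-\tfrac12\right)_+\le16\lambda^4=\frac{\ell^2}{m^2}\le\frac1m.$$
Hence $e^{g(c)}\le\nu^m\le e^{g(c)+1}$.

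Let $V=W/\nu^m$, so that $\mathbb EV=1$. As $F$ is $\lambda$-Lipschitz in $X$, we have $\operatorname{Var}F\le\lambda^2$. With $\nu\ge1$, this gives $\mathbb E(F/\nu)^2\le1+\lambda^2$. The identity
$$\frac\nu F=1-\frac{F-\nu}{\nu}+\frac{(F-\nu)^2}{\nu F}$$
and $F\ge1/2$ give $\mathbb E(\nu/F)\le1+2\lambda^2$. By independence,
$$\max\{\mathbb EV^2,\ \mathbb EV^{-1}\}\le e^{2m\lambda^2}=p^{-1/2}.\tag{4}$$

(a) Let $x=c+3\sigma z$. If $x\ge1$, the probability is zero. Otherwise it is at most $p\nu^me^{-g(x)}\le epe^{-z}=(N_i/N)e^{-z}$.

(b) Let $x=c-9\sigma z$, which we may assume is positive. Put $q=\mathbb P(y\ge x)$ and $\alpha=pe^{3z}$. Since $g(c)-g(x)\ge3z$, we have $q\ge\mathbb E\min\{1,\alpha V\}$. By Cauchy–Schwarz and (4),
$$q\ge\mathbb E\frac{\alpha V}{1+\alpha V}\ge\frac{\alpha(\mathbb EV)^2}{\mathbb E[V(1+\alpha V)]}\ge\frac12\min\{\alpha,p^{1/2}\}.$$
Markov's inequality and (4) also give $1-q\le\mathbb P(\alpha V<1)\le p^{-1/2}/\alpha$.

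If $e^z\le p^{-1/2}$, then $pe^z\le\min\{\alpha,p^{1/2}\}\le2q$. Otherwise $\alpha\ge p^{1/2}$, and
$$pe^z(1-q)\le p^{-1/2}e^{-2z}\le p^{1/2}\le2q.$$
In both cases $q\ge\frac12pe^z(1-q)$. ∎

The next lemma follows the peeling analysis of MOSS [1], [8, Chapter 9]. From now on, $b$ ranges over $\{1,2,4,\dots\}$.

**Lemma A.2.** *Let $Z(m)$ be given by (3) with any $H\ge1$, and put $D_b=\max_{b\le m<2b}(c-Z(m))_+$. Then*
$$\mathbb E\sup_m(Z(m)-c)_+\lesssim H^{-1/2},\qquad \sum_b\min\{b,H\}\,\mathbb ED_b\lesssim H^{1/2}.$$

*Proof.* Let $\Xi_b=\max_{b\le m<2b}|\hat c(m)-c|$. Doob's maximal inequality, applied to exponentials of the partial sums, gives $\mathbb P(\Xi_b\ge x)\le2e^{-bx^2/4}$. Integrating,
$$\mathbb E(\Xi_b-\theta)_+\le4b^{-1/2}e^{-b\theta^2/4}\qquad(\theta\ge0).$$
For $b\le m<2b$, the penalty in (3) lies between $\sqrt{4\log_+(H/2b)/b}$ and $\sqrt{8\log_+(H/b)/b}$. Taking the positive part in (3) increases neither error, because $c\ge0$. The two quantities are therefore at most
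$$\sum_b\frac4{\sqrt b}\min\left\{1,\frac{2b}H\right\}\qquad\text{and}\qquad\sum_b\frac{\min\{b,H\}}{\sqrt b}\left(4+\sqrt{8\log_+(H/b)}\right).$$
In both sums the terms decay geometrically away from $b\approx H$, which gives the claim. ∎

## Appendix B. A decomposition of the regret

A *run* is a block of consecutive slots spent on one job. Runs need not be maximal. The following identity is a run-by-run variant of the pairwise decomposition in [9, Lemma B.1]; see also [11].

**Lemma B.1.** *Split a schedule into runs. If a run serves job $n$ for $w$ slots, starting from remaining service times $r$, define its charge as*
$$\sum_{n'\ne n:\ r_{n'}>0}\min\{d_{n'}w,\ (d_{n'}r_n-d_nr_{n'})_+\}.$$
*Then $R^\pi$ is the sum of the charges.*

*Proof.* Let
$$\Phi(r)=\sum_nd_nr_n+\sum_{n<n'}\min\{d_{n'}r_n,\ d_nr_{n'}\}.\tag{5}$$
By (1), $\Phi$ starts at $C^*(c)$, and it ends at zero. So it suffices to show that the charge of a run equals its mean holding cost plus the change in $\Phi$.

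The cost $d_nw$ of the served job cancels the change in $d_nr_n$. Terms involving previously finished jobs stay zero. For any other job $n'$, put $x=d_{n'}r_n$ and $x'=d_nr_{n'}$. Its cost plus the change in its pair term is
$$d_{n'}w+\min\{x-d_{n'}w,x'\}-\min\{x,x'\}=\min\{d_{n'}w,(x-x')_+\}.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

### C.1 Proof of Lemma 3.2

We drop the subscript $t$. No job leaves before the end of slot $S$, so $Y_1,\dots,Y_I$ are independent.

Let $\phi(x)=\min\{w,Sx_+\}$. This function is nondecreasing and subadditive, so for $s>0$,
$$\phi(x)\le\phi(s)\sum_{z=0}^\infty\mathbf 1\{x>zs\}.\tag{6}$$
Put $G=\sum_{k\ge2}N_k\phi(L_k\sigma_k)$. As $SL_k\sigma_k=\tau_k^{3/2}/\sqrt t$, this is the first term on the right side of the lemma. Since $L_k\sigma_k$ is nondecreasing in $k$ and $M_1=M_2$,
$$M_k\phi(L_k\sigma_k)\le G\qquad\text{for all }k\ge1.\tag{7}$$
With $Y^*=Y_J=\max_kY_k$, subadditivity gives
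$$\sum_{k\ne J}N_k\phi(c_k-c_J)\le\sum_j(N-N_j)\phi(Y_j-c_j)+\sum_kN_k\phi(c_k-Y^*).\tag{8}$$

*The first sum on the right of (8).* By (6) and Lemma A.1(a), $\mathbb E\phi(y_j-c_j)\lesssim(N_j/N)\phi(\sigma_j)$. Hence the terms $j\ge2$ have total expectation $O(G)$. The term $j=1$ has expectation $O(\bar N\phi(L_1\sigma_1))$, which is $O(G)$ by (7).

*The second sum.* A class that is not ready contributes at most $N_kw$. For ready classes, define
$$x_1(z)=c_1-9\sigma_1z,\qquad x_k(z)=c_k-9\sigma_k(L_k+z)\quad(k\ge2).$$
Fix $z\ge0$ and let $q_k=\mathbb P(Y_k\ge x_k(z))$. For every ready $k$, including $k=1$, this event is $\{y_k\ge c_k-9\sigma_k(L_k+z)\}$. Since $e^{L_k-\ell_k}=N_k/M_k$, Lemma A.1(b) gives
$$\frac{N_k}{M_k}(1-q_k)\le2e^{-z}q_k.$$
Let $\prec$ order the ready classes by nonincreasing $x_k(z)$. If $Y^*<x_k(z)$, then $Y_j<x_j(z)$ for all $j\preceq k$. By independence and telescoping,
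$$\sum_{k\text{ ready}}\frac{N_k}{M_k}\,\mathbb P(Y^*<x_k(z))\le2e^{-z}\sum_{k\text{ ready}}q_k\prod_{j\prec k}(1-q_j)\le2e^{-z}.\tag{9}$$
Subadditivity and (6) give
$$\phi(c_k-Y^*)\le\phi(c_k-x_k(0))+9\phi(\sigma_k)\sum_{z=0}^\infty\mathbf 1\{Y^*<x_k(z)\}.$$
Multiply by $N_k$, sum over the ready classes, and take expectations. The first terms total at most $9G$, because $x_1(0)=c_1$. By (7), $N_k\phi(\sigma_k)\le GN_k/M_k$, so (9) bounds the remaining terms by $18G\sum_ze^{-z}=O(G)$. ∎

### C.2 Proof of Lemma 3.3

Consider a run in step 3 that serves job $n$ of class $j$. By the selection and tie-breaking rules, $n$ has the least remaining time among the unfinished jobs of its class. So its classmates add nothing to the charge. For an unfinished job $n'$ of class $k\ne j$ we have $Z_kr_n\le Z_jr_{n'}$, and therefore
$$(c_kr_n-c_jr_{n'})_+\le r_n(c_k-Z_k)_++S(Z_j-c_j)_+.\tag{10}$$

For a given $j$, the second term occurs at most $N_j(N-N_j)$ times. Its total is at most $H_j\sup_m(Z_j(m)-c_j)_+$, which has expectation $O(\sqrt{H_j})$ by Lemma A.2.

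For the first term, fix $k$ and consider the runs in step 3 that serve other classes. Give each such run the weight
$$v=r_n\times(\text{number of unfinished class }k\text{ jobs}).$$
These weights total at most $H_k$.

Let $m$ be the number of class $k$ samples when the run is selected. At the next selection this number is $m+v$, so the intervals $[m,m+v)$ are disjoint. All jobs were present in the first $S$ slots, so $v\le N_kS\le m$. For runs with $b\le m<2b$, the intervals thus lie in $[b,4b)$, and the weights total at most $3b$.

The first terms of (10) for class $k$ therefore sum to at most $\sum_b\min\{3b,H_k\}D_b$, with $D_b$ defined for class $k$. This has expectation $O(\sqrt{H_k})$ by Lemma A.2. Summing over classes and using (2) completes the proof. ∎

### C.3 Completing the proof

Preemptions can occur only in slots $2,4,\dots,t^*$, and $t^*\le S$. This proves the bound on their number.

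Consider the run of step 1 or 2 that starts in slot $t$ and serves job $n$. Its length is at most $w_t$, where $w_t=t$ for $t<t^*$ and $w_{t^*}=S$. We have
$$d_{n'}r_n-d_nr_{n'}\le S(d_{n'}-d_n)_++(S-r_{n'}),\qquad\sum_{n'}(S-r_{n'})=t-1.$$
So the charge of the run is at most
$$t+\sum_kN_k\min\{w_t,S(c_k-c_{J_t})_+\}.$$
The terms $t$ sum to at most $2t^*\le4(\tau_I+\ell_I^2)\lesssim A+B$. For the other terms, define
$$f(t)=\sum_{k\ge2}N_k\min\{t,\tau_k^{3/2}t^{-1/2}\}+\sum_kN_kt\,\mathbf 1\{N_kt<\ell_k^2\}.$$
Summing geometric series for each $k$ and using (2) gives
$$\sum_{t\in\{1,2,4,\dots\}}f(t)\lesssim A+\sum_k\ell_k^2\lesssim A+B.$$

By Lemma 3.2, a run with $t<t^*$ contributes $O(f(t))$ in expectation. The same holds for the run at $t^*$ if $t^*>S/2$, because then $w_{t^*}<2t^*$. If $t^*\le S/2$, the definition of $t^*$ gives $t^*>\max\{\tau_I,\ell_I^2\}$. Then all classes are ready and $\tau_k^{3/2}/\sqrt{t^*}\le\tau_k$, so this run contributes $O(A)$.

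Lemmas B.1 and 3.3 now give the theorem. ∎

## Appendix D. Proofs of Theorem 3.4 and Corollary 3.5

Throughout, costs are Bernoulli and $\xi_1,\dots,\xi_I$ are independent uniform signs. Expectations include the signs. For $0<\epsilon\le1/4$, we use
$$\rho(\epsilon):=\log\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon,\qquad \mathrm{KL}\left(\mathrm{Ber}(\tfrac12+\epsilon),\mathrm{Ber}(\tfrac12-\epsilon)\right)=2\epsilon\rho(\epsilon)\le16\epsilon^2.\tag{11}$$

### D.1 First lower bound

**Proposition D.1.** *Let $c_i=1/2+\xi_i\epsilon_i$ with $\epsilon_i=1/(32\sqrt{N_iNS})$. Then every policy has $\mathbb ER^\pi\ge B/256$.*

*Proof.* Draw a table of costs for all jobs in slots $1,\dots,8NS$. (The factor 8 is needed only in Appendix E.) Let $\bar c_i$ be the posterior mean of $c_i$ given the table.

The schedule is a function of the table and the policy's own randomness. Its conditional expected cost is therefore its cost under the means $\bar c$, which is at least $C^*(\bar c)$. By (1) and $2\min\{x,x'\}=x+x'-|x-x'|$,
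$$\mathbb ER^\pi\ge\mathbb EC^*(\bar c)-\mathbb EC^*(c)=\frac S2\sum_{i<j}N_iN_j\left(\mathbb E|c_i-c_j|-\mathbb E|\bar c_i-\bar c_j|\right).$$

The quantity $\mathbb E|\bar c_i-1/2|/\epsilon_i$ is the total variation distance between the two laws of the class $i$ data. By (11), their divergence is at most $16\epsilon_i^2\cdot8N_iNS=1/8$. Pinsker's inequality bounds the distance by $1/4$. For $i<j$ we have $\epsilon_i\le\epsilon_j$, so $\mathbb E|\bar c_i-\bar c_j|\le\epsilon_j/2$, while $\mathbb E|c_i-c_j|=\epsilon_j$. Thus
$$\mathbb EC^*(\bar c)-\mathbb EC^*(c)\ge\frac\Gamma4,\qquad\text{where }\Gamma=S\sum_{i<j}N_iN_j\epsilon_j.\tag{12}$$

Both $\sum_{i<j}N_i$ and $\epsilon_j$ are nondecreasing in $j$. Chebyshev's sum inequality, with weights $N_j/\bar N$ on $j\ge2$, gives
$$\Gamma\ge\frac S{\bar N}\Big(\sum_{i<j}N_iN_j\Big)\sum_{j\ge2}N_j\epsilon_j\ge\frac{NS}2\sum_{j\ge2}N_j\epsilon_j=\frac B{64}.$$
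Here we used $2\sum_{i<j}N_iN_j=\sum_iN_i(N-N_i)\ge N\bar N$. ∎

### D.2 Second lower bound

For $2\le k\le j$ we have $L_j/L_k\le1+\log(M_k/M_j)$. Comparing the $j$th term below with the integral over $[M_j-N_j,M_j]$ gives
$$\sum_{j\ge k}N_j(L_j/L_k)^2\le\int_0^{M_k}\left(1+\log\frac{M_k}x\right)^2dx=5M_k.\tag{13}$$
For $j\ge2$, define the regularized time scale
$$u_j=\min_{2\le k\le j}\tau_k\sqrt{a_k/a_j}.$$

**Lemma D.2.** *We have $u_j\le\tau_j$, the sequence $a_ju_j^2$ is nonincreasing, and $u_j$ is nondecreasing. Moreover, $\sum_{j\ge2}N_ju_j\ge A/2$.*

*Proof.* The first two claims are immediate. The third follows from
$$u_{j+1}=\min\left\{u_j\sqrt{a_j/a_{j+1}},\ \tau_{j+1}\right\}\ge u_j.$$

Set $u_1=0$ and $\delta_s=u_s-u_{s-1}\ge0$, and let $v_j=\sum_{s=2}^j\delta_s(L_j/L_s)^2$. By (13),
$$\sum_{j\ge2}N_jv_j\le5\sum_{s\ge2}\delta_sM_s=5\sum_{j\ge2}N_ju_j.$$
If $k$ attains the minimum defining $u_j$, then $u_k=\tau_k$ and $a_ju_j^2=a_k\tau_k^2$. Hence
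$$\tau_j^3=\tau_k^3\,\frac{a_k}{a_j}\left(\frac{L_j}{L_k}\right)^2=u_j^2u_k\left(\frac{L_j}{L_k}\right)^2\le u_j^2v_j.$$
Hölder's inequality now gives
$$A\le\Big(\sum_{j\ge2}N_ju_j\Big)^{2/3}\Big(\sum_{j\ge2}N_jv_j\Big)^{1/3}\le5^{1/3}\sum_{j\ge2}N_ju_j.\qquad∎$$

**Proposition D.3.** *Suppose $S\ge N$, and put $\gamma=1/16$. Let $c_1=1/2$, and let $c_j=1/2+\xi_j\epsilon_j$ with $\epsilon_j=\gamma u_j/S$ for $j\ge2$. Then every policy has*
$$\mathbb ER^\pi\ge\frac1{192e}\left(\frac A{64}-\bar N\right).$$

*Proof.* We have $u_j^3\le\tau_j^3\le S^2\log(eN)\le S^3$. So $\epsilon_j\le1/16$, and all means exceed $1/4$.

*Step 1: the charge of one slot.* Apply Lemma B.1 with runs of length one. Fix a slot $t\le\gamma u_I/2$. Since $t\le S$, all jobs are still present. Let $n$ be the job served, and let $K_t$ count the jobs $n'$ with $d_{n'}-d_n\ge t/S$. Each of them satisfies
$$d_{n'}r_n-d_nr_{n'}\ge d_{n'}(S-t+1)-d_nS\ge1.$$
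The charge of the slot is therefore at least $K_t/4$.

Let $k=k(t)$ be the least index $k\ge2$ with $\gamma u_k\ge2t$. We will show that $\mathbb EK_t\ge M_k/(48e)$.

*Step 2: bounding the evidence.* For $j\ge2$, let $\Lambda_j$ be the log-likelihood ratio of $\xi_j=1$ against $\xi_j=-1$, based on the $N_jt$ samples of class $j$. The posterior probability of $\xi_j=1$ is $q_j=1/(1+e^{-\Lambda_j})$. The signs remain independent under the posterior.

Call $j\ge2$ *risky* if $\gamma u_j>t$. For such $j$, put $i=\min\{j,k\}$, so that $t\le\gamma u_i$. By Lemma D.2,
$$\ell_jN_jt\epsilon_j^2=\frac{\gamma^2a_ju_j^2t}{S^2}\le\frac{\gamma^3a_iu_i^3}{S^2}\le\gamma^3L_i^2.$$
Since $L_i\le L_k$ and $L_i\le L_j\le\ell_j$, it follows that
$$N_jt\epsilon_j^2\le\gamma^3\min\{L_k,\ L_k^2/\ell_j\}.$$

Given either sign, $\Lambda_j$ is a sum of $N_jt$ independent terms $\pm\rho(\epsilon_j)$. By (11), its mean is at most $16\gamma^3L_k\le L_k/2$. Hoeffding's inequality gives
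$$\mathbb P(\Lambda_j>L_k)\le\exp\left(-\frac{L_k^2}{512N_jt\epsilon_j^2}\right)\le e^{-8\ell_j}\le e^{-8}\frac{N_j}N.$$
Hence, with probability at least $1-e^{-8}$,
$$1-q_j\ge\frac12e^{-L_k}=\frac{M_k}{2eN}\qquad\text{for all risky }j.\tag{14}$$

The variables $q_j$ are independent and symmetric about $1/2$. So with probability at least $1/4$,
$$\sum_{i\ge k}N_iq_i\ge\frac{M_k}2\qquad\text{and}\qquad\sum_{2\le i<k}N_iq_i\ge\frac{\bar N-M_k}2.\tag{15}$$
Thus (14) and (15) hold together with probability at least $1/8$.

*Step 3: every choice is costly.* Condition on observations satisfying (14) and (15), and on the policy's randomness. Let $j$ be the class served.

If $j=1$ or $j$ is not risky, then $c_j\le1/2+t/S$. Every class $i\ge k$ with $\xi_i=1$ is then counted in $K_t$. By (15), the conditional mean of $K_t$ is at least $M_k/2$.

If $j$ is risky and $\xi_j=-1$, then $c_j<1/2-t/S$. In that case $K_t$ counts class 1 and every class with a positive sign. So the conditional mean of $K_t$ is at least
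$$(1-q_j)\Big(N_1+\sum_{i\ge2,\ i\ne j}N_iq_i\Big)\ge\frac{M_k}{2eN}\max\left\{N_1,\frac{\bar N}2\right\}\ge\frac{M_k}{6e},$$
where we used (14), (15) and $N_1\ge N_j$. This proves $\mathbb EK_t\ge M_k/(48e)$.

Finally, Lemma D.2 gives
$$\sum_{1\le t\le\gamma u_I/2}M_{k(t)}=\sum_{j\ge2}N_j\lfloor\gamma u_j/2\rfloor\ge\frac A{64}-\bar N.$$
All other charges are nonnegative, so the proposition follows. ∎

### D.3 Completing the proofs

*Proof of Theorem 3.4.* Let $\mathcal R$ be the worst expected regret of the policy over Bernoulli instances. Proposition D.1 and (2) give $\bar N\le B\le256\mathcal R$. If $S\ge N$, Proposition D.3 gives $A\lesssim\mathcal R+\bar N\lesssim\mathcal R$.

If $S<N$, we use $L_j\le\ell_j$, $N_j\ell_j^2\le2N$ and $2N^2\le N^3$ to get
$$N_j\tau_j\le\sqrt{N_jS}\,(SN_j\ell_j^2)^{1/6}\le\sqrt{N_jNS}\qquad(j\ge2).$$
Hence $A\le B\lesssim\mathcal R$ in this case as well. ∎

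*Remark.* Both propositions remain valid if the policy keeps observing costs for finished jobs. Such a policy can simulate one that idles and fill the idle slots with work, without increasing any completion time. So allowing idling does not change Theorem 3.4.

*Proof of Corollary 3.5.* Theorems 3.1 and 3.4 give the rate $\Theta(A+B)$. By (13) and $L_i\ge L_2$,
$$\bar NL_2^{2/3}\le\sum_{i\ge2}N_iL_i^{2/3}\le5\bar NL_2^{2/3}.$$
For (a), use this with $a_i=(N/I)\log(eI)$ and $L_2\le\log(2e)$. For (b), use $L_2=\ell_2$. For (c), use $a_i\ge\log(eN)$ and $\sum_{i\ge2}\sqrt{N_i}\le\bar N$. Both are equalities for $i\ge2$ when $N_2=\dots=N_I=1$. ∎

## Appendix E. Proof of Theorem 4.1

In (5), set $r_n=S_i$ for an unfinished job of class $i$, and $r_n=0$ for a finished job. Serving job $n$ for one slot removes all of its terms from $\Phi$ with probability $1/r_n$. The mean cost of the slot plus the expected change in $\Phi$ is therefore
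$$\sum_{n'\ne n:\ r_{n'}>0}\left(d_{n'}-d_n\frac{r_{n'}}{r_n}\right)_+.\tag{16}$$
The schedule has finite expected length, so the expected cost of a policy is the initial value of $\Phi$ plus the expected sum of (16) over all slots. Under the $c\mu$ rule, (16) vanishes. Hence this expected sum is the regret.

**Upper bound.** Draw all service times in advance, independently of the cost sequences. Let $Q_j$ be their total for class $j$, so that $\mathbb EQ_j=N_jS_j$. When Algorithm 2 serves class $j$, jobs of that class contribute nothing to (16). A job of class $k\ne j$ contributes at most
$$(c_k-Z_k)_++\frac{S_k}{S_j}(Z_j-c_j)_+.$$

For a given $j$, the second terms total at most
$$\frac{Q_j}{S_j}\Big(\sum_{k\ne j}N_kS_k\Big)\sup_m(Z_j(m)-c_j)_+.$$
By independence and Lemma A.2, this has expectation $O(\sqrt{H_j})$.

For a given $k$, each occurrence of the first term comes with a new sample of class $k$. So it occurs at most $2b$ times while the sample count lies in $[b,2b)$. It also occurs at most $N_k\sum_{j\ne k}Q_j$ times overall, and this bound has mean $H_k$. By independence and Jensen's inequality, the first terms have expected total at most $\sum_b\min\{2b,H_k\}\,\mathbb ED_b\lesssim\sqrt{H_k}$.

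This proves the upper bound. When all $S_i=S$, it is $O(B)$ by (2).

**Lower bound.** Let all $S_i=S$, and use the prior of Proposition D.1. Given a policy $\pi$, let $\pi'$ follow $\pi$ for $8NS$ slots and then finish the remaining jobs in a fixed order.

Jobs remain only if the total service time exceeds $8NS$. This event is independent of the signs and has probability at most $1/8$. On this event, memorylessness and (16) bound the further expected regret by $S\sum_{i<j}N_iN_j|c_i-c_j|$. Since (16) is nonnegative,
$$\mathbb ER^{\pi'}\le\mathbb ER^\pi+\Gamma/8.$$

The policy $\pi'$ uses no costs outside the table in Proposition D.1. Given that table, its completion times are independent of the signs. Applying (16) with the means $\bar c$ shows that its conditional expected cost is at least $C^*(\bar c)$. By (12), $\mathbb ER^{\pi'}\ge\Gamma/4$. Therefore $\mathbb ER^\pi\ge\Gamma/8\ge B/512$. ∎
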